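\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\lo}{\underline}
\newcommand{\hi}{\overline}
\newcommand{\logit}{\operatorname{logit}}

\begin{document}

\title{Robust Optimal Learning with General Priors and Monotone Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Epstein and Ji's problem of costly learning about a Brownian drift under recursive maxmin utility. We allow any set of priors on a compact parameter set, and any actions whose payoffs are uniformly bounded and each monotone in the parameter. The problem reduces to two classical stopping problems that share a deterministic outside option, the least fixed point of a monotone map. With two parameter values, the reduction gives a closed-form index rule for any compact set of payoff vectors, with no symmetry assumption. For the robust test of two simple hypotheses, we correct the cutoffs stated for unequal losses and prove, for the corrected cutoffs, a conjectured comparison with the Bayesian test. For an Ellsberg urn whose bias has a symmetrically ambiguous sign and an independent random size, we determine when learning can end in a bet on the risky urn.
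\end{abstract}

\section{Introduction}

A decision-maker (DM) must take an action whose payoff depends on an unknown parameter $\theta$. Before acting she may pay to watch a Brownian motion with drift $\theta$. She entertains several priors, and she ranks stopping strategies by a maxmin criterion that is time-consistent. Epstein and Ji (2022), EJ below, introduced this problem.\footnote{Numbered references to EJ are to arXiv:1708.01890, in the version dated March 2019.} Their main result, Theorem 4.2, concerns two values of $\theta$ and three actions. It assumes either that payoffs are symmetric or that the third action is dominated.

We allow a compact set of parameter values, an arbitrary set of priors, and arbitrarily many actions with bounded payoffs. Each payoff must be monotone in $\theta$, in a direction that may depend on the action. Our main result (Theorem \ref{thm-general}) says that DM behaves as if she had two advisers, neither of whom faces ambiguity. A pessimist is in charge of the actions that gain from high $\theta$, and an optimist is in charge of those that gain from low $\theta$. Both are offered the same fictitious outside option $k(t)$, which we characterize. \emph{DM's value is the larger of the advisers' values, and the smaller one equals $k(t)$.} This identifies the optimal stopping time and a worst-case measure.

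In general the result is a reduction to classical problems rather than a formula. With two parameter values, monotonicity is automatic, $k$ is constant, and we obtain a closed-form solution (Theorem \ref{thm-binary}). It covers EJ's three-action problem without either of their assumptions.

The first application is to Ellsberg's urns. EJ take the size of the bias in the ambiguous urn to be known, and find that a DM who samples never goes on to bet on the risky urn. They conjecture that this changes when a zero bias is possible. We let the size have an arbitrary distribution, independent of the ambiguous sign. Given that DM samples, \emph{whether she may end up betting on the risky urn depends on that distribution only through its smallest possible size.} The criterion confirms the conjecture for these priors. An example shows that it fails for some other sets of priors.

The second application is to testing two simple hypotheses. We find the optimal cutoffs for arbitrary losses and show that they move strictly inward as ambiguity grows. Thus the comparison with the Bayesian test that EJ conjecture for unequal losses holds for the optimal cutoffs. Two of EJ's statements need correction. Whenever losses are unequal and there is ambiguity, the optimal cutoffs differ from those in their Theorems 3.3 and 4.2(b). Also, contrary to their discussion of the test, \emph{DM continues whenever all Bayesians with priors in her set would continue.}

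We turn to related literature. The preferences are those of Gilboa and Schmeidler (1989), made recursive by Chen and Epstein (2002) and Epstein and Schneider (2003). Riedel (2009) and Cheng and Riedel (2013) develop optimal stopping for them. It is well understood that a monotone reward makes one extreme drift the worst case. Here the reward is U-shaped in the signal. For symmetric U-shaped terminal rewards, without stopping, Chen, Liu, Qian and Xu (2020) show that the extremal drift switches at the center of symmetry. Bayesian sampling with non-binary priors is studied by Ekstr\"om and Vaicenavicius (2015) and by Fudenberg, Strack and Strzalecki (2018), to whom EJ credit the intuition behind their Ellsberg conjecture. Auster, Che and Mierendorff (2024) study a Wald problem under ambiguity in which preferences are not time-consistent.

Apart from EJ, the closest work is Christensen (2013); see also Christensen and Alvarez (2019). He treats discounted stopping of a time-homogeneous diffusion with a constant degree of drift ambiguity. His method pastes harmonic functions for the two extreme drifts at a common minimum, whose location is endogenous. That idea is visible in our solution for two parameter values, where the description of the stopping set parallels his Theorem 2.6. For that case we also use the static representation of Bayesian sampling costs in Morris and Strack (2019), and our index is a reservation value in the spirit of Weitzman (1979). With more than two parameter values the problem is not time-homogeneous and these methods do not apply. We know of no earlier counterpart of Theorem \ref{thm-general}.

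Section 2 describes beliefs. Section 3 states the problem and the two applications, \S4 gives the general results, and \S5 contains the proofs.

\section{Recursive utility with general priors}

Let $\Theta\subset\mathbb R$ be compact and let $\mathcal M_0$ be a nonempty set of priors on $\Theta$. Given $\theta$, the signal is $Z_t=\theta t+\sigma B_t$, where $B$ is a standard Brownian motion and $\sigma>0$. When $Z_t=z$, the prior $\mu$ is updated to
\[
\mu_{t,z}(d\theta)\propto\exp\{(\theta z-\tfrac12\theta^2t)/\sigma^2\}\,\mu(d\theta).
\]
A Bayesian regards $Z$ as a diffusion whose drift is her posterior mean. The extreme drifts are therefore
\[
\lo b(t,z)=\inf_{\mu\in\mathcal M_0}\int\theta\,d\mu_{t,z},\qquad
\hi b(t,z)=\sup_{\mu\in\mathcal M_0}\int\theta\,d\mu_{t,z}.
\]

Take $Z$ to be the coordinate process on the space of continuous paths, with filtration $\{\mathcal G_s\}$. Let $\mathcal P_{t,z}$ be the set of laws under which $Z_t=z$ and, for $s\ge t$,
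\begin{equation}\label{P}
dZ_s=b_s\,ds+\sigma\,dW_s,\qquad \lo b(s,Z_s)\le b_s\le\hi b(s,Z_s),
\end{equation}
where $W$ is a Brownian motion and $(b_s)$ is progressively measurable. On each bounded time interval these laws are equivalent to the driftless law, and we augment the filtration there in the usual way. The set $\mathcal P_{0,0}$ is the rectangular set of predictive priors in EJ, \S2. (If the posterior means do not fill a closed interval, we have taken their closed convex hull, as the Chen--Epstein model requires.) Utility is the infimum of expected payoffs over this set.

For a bounded measurable function $f$ on $\Theta$,
\begin{equation}\label{cov}
\partial_z\!\int f\,d\mu_{t,z}=\frac{\operatorname{Cov}(f,\theta)}{\sigma^2},\qquad
\partial_t\!\int f\,d\mu_{t,z}=-\frac{\operatorname{Cov}(f,\theta^2)}{2\sigma^2},
\end{equation}
with covariances taken under $\mu_{t,z}$. Hence $\int f\,d\mu_{t,z}$ is Lipschitz in $(t,z)$, uniformly in $\mu$. If $f$ is monotone, the integral is monotone in $z$ in the same direction. In particular, $\lo b$ and $\hi b$ are bounded and Lipschitz.

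\section{Optimal learning}

\subsection{The framework and the stopping problem}

Let $A$ be a nonempty set of actions, and let $u:A\times\Theta\to\mathbb R$ be bounded. The following assumption is maintained throughout.

\begin{description}
\item[Monotone payoffs] $A=A^+\cup A^-$, where $A^+$ and $A^-$ are the sets of actions for which $u(a,\cdot)$ is nondecreasing and nonincreasing respectively.
\end{description}

\noindent With the convention $\sup\emptyset=-\infty$, put
\[
X^\pm(t,z)=\sup_{a\in A^\pm}\ \inf_{\mu\in\mathcal M_0}\int u(a,\theta)\,d\mu_{t,z},
\qquad X=\max\{X^+,X^-\}.
\]
By (\ref{cov}), $X^+$ is nondecreasing in $z$ and $X^-$ is nonincreasing in $z$. Each is bounded and Lipschitz when its set of actions is nonempty.

Sampling costs $c>0$ per unit of time, so DM's value is
\begin{equation}\label{v}
v(t,z)=\sup_{\tau\ge t}\ \inf_{P\in\mathcal P_{t,z}}E_P[X(\tau,Z_\tau)-c(\tau-t)].
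\end{equation}
Here $\tau$ ranges over the admissible stopping times, those with $\sup_PE_P\tau<\infty$. Lemma \ref{lem-standard} shows that, starting from $(0,0)$, the supremum is attained by
\[
\tau^*=\inf\{t\ge0:v(t,Z_t)=X(t,Z_t)\}.
\]
We say that it is optimal to \emph{stop and choose $a$} at $(t,z)$ if $v(t,z)=\inf_\mu\int u(a,\theta)\,d\mu_{t,z}$.

The \emph{binary case} is the one where $\Theta=\{\theta_0,\theta_1\}$, $\theta_0<\theta_1$, and the prior probability of $\theta_1$ ranges over $[\lo m_0,\hi m_0]\subset(0,1)$. Write $\logit r=\log\frac r{1-r}$. The posterior interval is $[\lo m_t,\hi m_t]=[\lo m(x_t),\hi m(x_t)]$, where
\begin{gather*}
x_t=\frac{\theta_1-\theta_0}{\sigma^2}\Big(Z_t-\frac{\theta_0+\theta_1}2\,t\Big),\\
\logit\lo m(x)=\logit\lo m_0+x,\qquad \logit\hi m(x)=\logit\hi m_0+x.
\end{gather*}
Ambiguity is measured by $\Delta=\logit\hi m_0-\logit\lo m_0\ge0$. As in EJ, let $\hat c=2c\sigma^2/(\theta_1-\theta_0)^2$ and
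\[
l(r)=2\logit r-\frac1r+\frac1{1-r},\qquad \tilde l(r)=\logit r+\frac r{1-r}.
\]
Then $l$ is an increasing bijection from $(0,1)$ to $\mathbb R$, with $l'(r)=r^{-2}(1-r)^{-2}$ and $\tilde l'(r)=rl'(r)$. It is the derivative of $\psi(r)=(2r-1)\logit r$. We also use
\[
D(q,p)=\psi(q)-\psi(p)-l(p)(q-p)=\int_p^q(q-r)\,l'(r)\,dr.
\]
This is positive unless $q=p$, and $D(q,p)=D(1-q,1-p)$.

\subsection{Ellsberg's urns with a bias of unknown size}

The ambiguous urn has a fraction $\frac12+\theta$ of red balls. Bets on red and on blue from that urn pay $\frac12+\theta$ and $\frac12-\theta$. A bet on the risky urn pays $\frac12$.

Under each prior, $\theta$ is the product of a size and an independent sign. The size has a fixed distribution $\nu$ on $[0,\frac12]$. The sign is positive with probability $m$, and $m$ ranges over $[\frac{1-\epsilon}2,\frac{1+\epsilon}2]$, where $0<\epsilon<1$. Let $\alpha$ be the smallest point in the support of $\nu$. EJ's Theorem 3.1 deals with a point mass.

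\begin{theorem}\label{thm-ellsberg}
Suppose that $\nu$ is not a point mass.

(i) If $l(\frac{1+\epsilon}2)\le\frac{2\alpha^3}{c\sigma^2}$, then $\tau^*>0$, and there is no $(t,z)$ at which it is optimal to stop and bet on the risky urn.

(ii) If $l(\frac{1+\epsilon}2)>\frac{2\alpha^3}{c\sigma^2}$, then, whatever the true bias, there is positive probability that the risky urn is the only optimal bet at $\tau^*$.

(iii) $\tau^*>0$ for all sufficiently small $c$.
\end{theorem}

If $\alpha=0$, then (ii) applies at every cost. For small $c$, DM therefore samples and sometimes bets on the risky urn afterwards, as EJ conjectured. Only $\alpha$ matters because a long inconclusive sample persuades DM that the bias is as small as it can be. She is then close to EJ's model with size $\alpha$.

In general, a zero bias in the support is neither sufficient nor necessary.

\begin{proposition}\label{prop-zero}
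Each of the following occurs for some $c$ and some set of priors with a common finite support, under which the risky urn is strictly preferred in the absence of learning.

(i) The support contains $0$, DM samples, and it is never optimal to stop and bet on the risky urn.

(ii) The support excludes $0$, DM samples, and with positive probability she then bets on the risky urn.
\end{proposition}

\subsection{The robust sequential test with arbitrary losses}

In the binary case, let $a_i$ be acceptance of $H_i:\theta=\theta_i$. It pays $0$ if $H_i$ is true and $-L_i<0$ otherwise. Consider the following equations in $(\lo p,\hi p,r^l,r^R)\in(0,1)^4$:
\begin{equation}\label{test}
\begin{gathered}
l(r^R)-l(\lo p)=\frac{L_1}{\hat c},\qquad l(\hi p)-l(r^l)=\frac{L_0}{\hat c},\qquad \logit\hi p-\logit\lo p=\Delta,\\
\tilde l(r^R)-\tilde l(\lo p)+\tilde l(\hi p)-\tilde l(r^l)=\frac{L_1}{\hat c}.
\end{gathered}
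\end{equation}
When $\Delta=0$ they give the Bayesian cutoffs $r_B^l<r_B^R$ of Peskir and Shiryaev (2006, \S21). Following EJ, call a Bayesian \emph{compatible} if her prior lies in $[\lo m_0,\hi m_0]$.

EJ define cutoffs differently. Let $[\lo\pi,\hi\pi]$ be the posterior interval at which the two actions are indifferent, so that $L_1(1-\lo\pi)=L_0\hi\pi$ and $\logit\hi\pi-\logit\lo\pi=\Delta$. Their system (33) can be written as
\begin{equation}\label{EJ}
l(\tilde r^R)-l(\lo\pi)+l(\hi\pi)-l(\tilde r^l)=\frac{L_0+L_1}{\hat c},\qquad
D(\lo\pi,\tilde r^R)=D(\hi\pi,\tilde r^l).
\end{equation}

\begin{theorem}\label{thm-test}
(i) System (\ref{test}) has a unique solution. It is optimal to stop and accept $H_1$ if and only if $\lo m_t\ge r^R$, and to stop and accept $H_0$ if and only if $\hi m_t\le r^l$.

(ii) $r^R$ is strictly decreasing and $r^l$ is strictly increasing in $\Delta$. In particular, $r_B^l<r^l$ and $r^R<r_B^R$ whenever $\Delta>0$.

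(iii) If all compatible Bayesians stop and accept the same hypothesis, it is optimal for DM to do so. If all of them continue, DM strictly prefers to continue.

(iv) Let $\Delta>0$. Then $(r^l,r^R)$ solves (\ref{EJ}) if and only if $L_0=L_1$. If $L_0\ne L_1$, the test that uses the cutoffs from (\ref{EJ}) is strictly suboptimal for some prior interval with the given $\Delta$.
\end{theorem}

The reason for (iv) is that the worst-case drift switches where the \emph{value} is smallest, namely at $[\lo p,\hi p]$. System (\ref{EJ}) places the switch where the \emph{stopping payoff} is smallest, at $[\lo\pi,\hi\pi]$. EJ's verification argument needs the candidate value to change from decreasing to increasing at the switch. Symmetry guarantees this, so their solution for equal losses stands.

From $r^R<r_B^R$, EJ infer that DM may stop while all compatible Bayesians continue. Part (iii) shows that the gap between the two cutoffs is never wide enough to contain the posterior interval. The phenomenon does occur when there is a safe action. In EJ's two-point Ellsberg model with $2\alpha^3<c\sigma^2l(\frac{1+\epsilon}2)<4\alpha^3$, DM takes the risky urn at once. Every compatible Bayesian samples, because there $l(r_B^R)=4\alpha^3/(c\sigma^2)$.

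\section{The general theorem}

Return to general $\Theta$, $\mathcal M_0$ and $A$. Let $E^+_{t,z}$ and $E^-_{t,z}$ denote expectation for the diffusions that start at $(t,z)$ and have drifts $\lo b$ and $\hi b$ respectively. Let $\mathcal H$ be the set of bounded, uniformly continuous functions of time. For $h\in\mathcal H$, define two classical stopping problems by
\[
V_h^\pm(t,z)=\sup_{\tau\ge t}E^\pm_{t,z}\big[\max\{X^\pm(\tau,Z_\tau),h(\tau)\}-c(\tau-t)\big].
\]
Thus $V_h^+$ is the value of a pessimist who may choose from $A^+$ or take the outside option $h$, and $V_h^-$ is that of an optimist who may choose from $A^-$ or take $h$. If $\mathcal M_0$ has least and greatest elements in the likelihood ratio order, these advisers are simply the Bayesians who hold those two priors. Put
\[
(\Phi h)(t)=\inf_z\max\{V_h^+(t,z),V_h^-(t,z)\}.
\]
Then $\Phi$ is order preserving and $\Phi h\ge h$. Roughly, $\Phi h=h$ means that at every date there is a signal value at which both advisers accept the outside option.

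\begin{theorem}\label{thm-general}
Let $\Theta$ be compact, let $\mathcal M_0$ be any nonempty set of priors, and let payoffs be bounded and monotone.

(a) $\Phi$ maps $\mathcal H$ into itself and has a least fixed point $k$. It satisfies $k(t)=\inf_zv(t,z)$ and, at every $(t,z)$,
\begin{equation}\label{split}
v=\max\{V_k^+,V_k^-\},\qquad k=\min\{V_k^+,V_k^-\}.
\end{equation}
Moreover, $V_k^+$ is nondecreasing and $V_k^-$ is nonincreasing in $z$.

(b) Let $\xi(t)=\inf\{z:V_k^+(t,z)>k(t)\}\in[-\infty,\infty]$. Let $P^*\in\mathcal P_{0,0}$ have drift $\lo b$ when $Z_t>\xi(t)$, and $\hi b$ otherwise. Then $(\tau^*,P^*)$ is a saddle point: for every admissible $\tau$ and every $P\in\mathcal P_{0,0}$,
\[
E_{P^*}[X(\tau,Z_\tau)-c\tau]\le v(0,0)\le E_P[X(\tau^*,Z_{\tau^*})-c\tau^*].
\]

(c) If $h_0\equiv\inf u$ and $h_{n+1}=\Phi h_n$, then $\max\{V_{h_n}^+,V_{h_n}^-\}$ increases pointwise to $v$.
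\end{theorem}

By (\ref{split}), DM stops exactly when both advisers are willing to stop and at least one is willing to take a real action rather than $k$. All interaction between the two classes of actions passes through this one function of time. Part (c) computes $v$ from single-measure problems alone.

In the binary case the fixed point is explicit. Write the expected payoff of $a$ at belief $p$ as $u_a(p)=u(a,\theta_0)+s_ap$, where $s_a=u(a,\theta_1)-u(a,\theta_0)$. Define
\[
q_a(p)=l^{-1}\big(l(p)+s_a/\hat c\big),\qquad
I_a(p)=u(a,\theta_0)+\hat c\,[\tilde l(q_a(p))-\tilde l(p)].
\]
The proof shows that $I_a(p)$ is the least sure payment for which a Bayesian with belief $p$ would give up both the action $a$ and the chance to learn about it. Let $m_a=\lo m$ if $s_a\ge0$, and $m_a=\hi m$ if $s_a<0$. Put
\[
J_a(x)=I_a(m_a(x)),\qquad J(x)=\sup_{a\in A}J_a(x),\qquad T_a(x)=m_a^{-1}\big(q_a(m_a(x))\big).
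\]

\begin{theorem}\label{thm-binary}
In the binary case, let the set of payoff vectors be any compact subset of $\mathbb R^2$.

(a) $k$ is the constant $\inf_xJ(x)$.

(b) It is optimal to stop and choose $a$ if and only if $x_t=T_a(y)$ for some $y$ with $J_a(y)=J(y)$.

(c) Let $A$ be finite, and identify actions with equal payoffs. List the actions that attain $J$ somewhere as $a^1,\dots,a^n$, in order of increasing slope $s_a$. Then each equation $J_{a^j}(y)=J_{a^{j+1}}(y)$ has a unique root $y_j$, and the continuation region is
\[
\bigcup_{j=1}^{n-1}\big(T_{a^j}(y_j),\,T_{a^{j+1}}(y_j)\big).
\]
\end{theorem}

To solve a finite problem, one draws the upper envelope of the curves $J_a$. Each of its kinks opens into an interval of sampling. Hedging by randomizing over actions is covered by (b), applied to the convex hull of the payoff vectors.

For three actions, write $u_{ij}=u(a_i,\theta_j)$ for $i,j\in\{0,1\}$, let $a_2$ pay the constant $u_2$, and use the subscript $i$ for $a_i$.

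\begin{corollary}\label{cor}
In the binary case, assume $\max\{u_{01},u_{10},u_2\}<\min\{u_{00},u_{11}\}$. There is a unique pair $(\lo p,\hi p)$ with $I_1(\lo p)=I_0(\hi p)$ and $\logit\hi p-\logit\lo p=\Delta$. Put $u^*=I_1(\lo p)$.

(i) If $u_2<u^*$, DM chooses $a_0$ when $\hi m_t\le q_0(\hi p)$, chooses $a_1$ when $\lo m_t\ge q_1(\lo p)$, and otherwise continues.

(ii) If $u_2\ge u^*$, define $p_0,p_1$ by $I_0(p_0)=I_1(p_1)=u_2$. DM chooses $a_0$ when $\hi m_t\le q_0(p_0)$, chooses $a_1$ when $\lo m_t\ge q_1(p_1)$, chooses $a_2$ when both $\hi m_t\ge p_0$ and $\lo m_t\le p_1$, and otherwise continues.
\end{corollary}

When $u_{00}=u_{11}$ and $u_{01}=u_{10}$, this gives the rules in EJ's Theorem 4.2(a). Case (i) also replaces their Theorem 4.2(b).

The proof of Theorem \ref{thm-general} has two main steps. A pathwise comparison shows that neither adviser does better than DM when the outside option is $\inf_zv(t,z)$. For the converse, we join the advisers' drifts into one measure in $\mathcal P_{t,z}$. Nothing is known about the regularity of the curve along which they must be joined. We therefore move the two value functions slightly apart and let the drift switch only on a fine time grid.

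\section{Proofs}

\subsection{Proof of Theorem \ref{thm-general}}

We first collect standard facts in a form that covers $v$, $V_h^+$ and $V_h^-$ together. By \emph{data} we mean bounded Lipschitz functions $b_1\le b_2$ and a bounded, uniformly continuous function $g$, all on $[0,\infty)\times\mathbb R$. Define $w$ by (\ref{P}) and (\ref{v}) with $(b_1,b_2,g)$ in place of $(\lo b,\hi b,X)$. Let $w^H$ be the value under the further restriction $\tau\le t+H$, and put $R=\sup g-\inf g$. Clearly $g\le w\le\sup g$.

\begin{lemma}\label{lem-standard}
(a) $0\le w-w^H\le R^2/(cH)$.

(b) $w$ is uniformly continuous. If uniformly bounded data converge locally uniformly to given data, then the values converge locally uniformly.

(c) From any starting point, $N_s=w(s,Z_s)-cs$ satisfies
\begin{equation}\label{N}
dN_s=\zeta_s\,dZ_s-\min_{i=1,2}\{b_i(s,Z_s)\zeta_s\}\,ds-dK_s,
\end{equation}
where $\zeta$ is progressively measurable, and $K$ is continuous, nondecreasing and increases only when $w=g$. The process $N$ is a supermartingale under some $\hat P\in\mathcal P_{t,z}$. Stopped at the first time $\tau^*$ when $w=g$, it is a submartingale under every $P\in\mathcal P_{t,z}$. The time $\tau^*$ is admissible and optimal.
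\end{lemma}

\noindent\textbf{Proof.} (a) Only stopping times that guarantee at least $g(t,z)$ matter. These have $E_P(\tau-t)\le R/c$ for all $P$. Truncating such a time at $t+H$ loses at most $R\,P(\tau>t+H)\le R^2/(cH)$.

(b) If $P$ and $P'$ start at $(t,z)$ and have bounded drifts $b$ and $b'$, Girsanov's theorem and Pinsker's inequality give
\begin{equation}\label{pinsker}
\sup_{F\in\mathcal G_{t+H}}|P(F)-P'(F)|\le\frac1{2\sigma}\Big(E_P\int_t^{t+H}(b_s-b'_s)^2ds\Big)^{1/2}.
\end{equation}
Write each drift as $\beta_sb_1+(1-\beta_s)b_2$ with $\beta_s\in[0,1]$. Use the same $(\tau,\beta)$ for a second set of data, marked by primes. Then $|w^H-w'^H|(t,z)$ is at most the supremum over $P\in\mathcal P_{t,z}$ of
\[
E_P\sup_{t\le s\le t+H}|g-g'|(s,Z_s)+\frac{R'+cH}{2\sigma}\Big(E_P\int_t^{t+H}\max_i|b_i-b_i'|^2(s,Z_s)\,ds\Big)^{1/2}.
\]
Since drifts are bounded, $\sup_{t\le s\le t+H}|Z_s-z|$ is bounded in probability, uniformly in $P$. Together with (a), this proves the convergence assertion. Changing the starting point amounts to translating the data, so the same bound gives uniform continuity.

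(c) We use the following result of El Karoui et al.\ (1997, Theorem 5.2, Proposition 3.6 and \S8), stated under the driftless law. Given $T$ and a bounded continuous $G\ge g(T,\cdot)$, there is a unique square integrable adapted triple $(Y,\zeta,K)$ on $[t,T]$ with these properties:
\begin{itemize}
\item $Y_T=G(Z_T)$ and $Y_s\ge g(s,Z_s)$;
\item $Y_s-cs$ has the differential in (\ref{N});
\item $K$ is continuous and nondecreasing, starts at $0$, and increases only when $Y_s=g(s,Z_s)$.
\end{itemize}
The solution depends continuously in $L^2$ on its terminal value. Also $Y_s=y(s,Z_s)$ for a continuous function $y$ that does not depend on the starting point.

Under a law $P$ with drift $b$, the right side of (\ref{N}) equals
\[
\sigma\zeta_s\,dW_s+\big(b_s\zeta_s-\min_ib_i\zeta_s\big)ds-dK_s.
\]
The density of $P$ is square integrable, so $E_P(\int_t^T\zeta_s^2ds)^{1/2}<\infty$ and the first term is a martingale. The second term is nonnegative, and it vanishes under the law $\hat P$ that selects the minimizing drift. The third vanishes until $Y$ first meets $g$. For $G=g(T,\cdot)$, optional sampling therefore gives $y(t,z)=w^{T-t}(t,z)$.

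Fix $S$ and let $T\to\infty$. By (a) and continuous dependence, $w(s,Z_s)$ is the solution on $[t,S]$ with terminal function $w(S,\cdot)$. Uniqueness makes these solutions consistent as $S$ varies. This proves (\ref{N}) and both martingale assertions. Finally, for every $P$,
\[
w(t,z)\le E_P[w(\tau^*\wedge S,Z_{\tau^*\wedge S})-c(\tau^*\wedge S-t)].
\]
Hence $E_P(\tau^*-t)\le R/c$, and letting $S\to\infty$ shows that $\tau^*$ is optimal. $\blacksquare$

\medskip

By the lemma, $\Phi$ maps $\mathcal H$ into itself. For the rest of the proof we \emph{define} $k(t)=\inf_zv(t,z)$, which lies in $\mathcal H$.

Solutions of $dY_s=\lo b(s,Y_s)ds+\sigma dW_s$ driven by the same $W$ preserve the order of their starting points, and each generates the filtration of $W$. Thus $V_h^+$ is nondecreasing in $z$. Likewise $V_h^-$ is nonincreasing. It follows that, for every $z$,
\begin{equation}\label{sandwich}
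h(t)\le\min\{V_h^+(t,z),V_h^-(t,z)\}\le(\Phi h)(t).
\end{equation}

\begin{lemma}\label{lem-lower}
$V_k^+(t,z)\le v(t,y)$ for $y\ge z$, and $V_k^-(t,z)\le v(t,y)$ for $y\le z$.
\end{lemma}

\noindent\textbf{Proof.} Let $y\ge z$. Take $\hat P\in\mathcal P_{t,y}$ under which $v(s,Z_s)-cs$ is a supermartingale, and let $W$ be its Brownian motion. Solve $dY_s=\lo b(s,Y_s)ds+\sigma dW_s$ with $Y_t=z$. The difference $Y-Z$ is absolutely continuous, with derivative at most $\lo b(s,Y_s)-\lo b(s,Z_s)$. Gronwall's inequality gives $Y\le Z$, and so
\[
v(s,Z_s)\ge\max\{X^+(s,Z_s),k(s)\}\ge\max\{X^+(s,Y_s),k(s)\}.
\]
For any bounded stopping time $\tau$ of $Y$, optional sampling yields
\[
v(t,y)\ge E_{\hat P}[\max\{X^+(\tau,Y_\tau),k(\tau)\}-c(\tau-t)].
\]
The supremum of the right side is $V_k^+(t,z)$, by Lemma \ref{lem-standard}(a). The second assertion is symmetric. $\blacksquare$

\begin{lemma}\label{lem-upper}
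Let $U^+\ge X^+$ and $U^-\ge X^-$ be bounded Borel functions of $(t,z)$. Suppose that:

(i) $U^+$ is nondecreasing and $U^-$ is nonincreasing in $z$;

(ii) $U^\pm(t,z)\ge E^\pm_{t,z}U^\pm(s,Z_s)-c(s-t)$ whenever $s\ge t$;

(iii) $\min\{U^+(t,z),U^-(t,z)\}=h(t)$ does not depend on $z$.

\noindent Then $v\le\max\{U^+,U^-\}$.
\end{lemma}

\noindent\textbf{Proof.} By (i) and (iii), for each $s$ there is $z^0(s)\in[-\infty,\infty]$ such that $U^-(s,\cdot)=h(s)$ to its right and $U^+(s,\cdot)=h(s)$ to its left. Fix $\eta>0$ and put
\[
U_\eta(s,z)=\max\{U^+(s,z-\eta),\,U^-(s,z+\eta)\}.
\]
Then $U_\eta\le\max\{U^+,U^-\}$, and
\begin{equation}\label{overlap}
U_\eta(s,z)=
\begin{cases}
U^+(s,z-\eta)&\text{if }z>z^0(s)-\eta,\\
U^-(s,z+\eta)&\text{if }z<z^0(s)+\eta.
\end{cases}
\end{equation}
The point of the shift is that these two ranges overlap.

Fix $(t,z)$ and $H$, and let $t_j=t+jH/n$. Below, $C$ denotes constants that may depend on $H$ but not on $n$ or $\eta$. Since $X^\pm$ are Lipschitz, $X\le U_\eta+C\eta$.

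Define two laws $P$ and $\tilde P$, both starting at $(t,z)$, by their drifts on $[t_j,t_{j+1})$:
\[
\begin{array}{c|cc}
 &P&\tilde P\\\hline
Z_{t_j}\ge z^0(t_{j+1})&\lo b(s,Z_s)&\lo b(s,Z_s-\eta)\\
Z_{t_j}<z^0(t_{j+1})&\hi b(s,Z_s)&\hi b(s,Z_s+\eta)
\end{array}
\]
After $t+H$ both use $\lo b$. Thus $P\in\mathcal P_{t,z}$.

Condition on $\mathcal G_{t_j}$ under $\tilde P$, and suppose that $Z_{t_j}\ge z^0(t_{j+1})$. On the next interval, $Z-\eta$ is a diffusion with drift $\lo b$. By (\ref{overlap}),
\[
U_\eta(t_{j+1},Z_{t_{j+1}})=U^+(t_{j+1},Z_{t_{j+1}}-\eta)
\]
unless $|Z_{t_{j+1}}-Z_{t_j}|\ge\eta$. A fourth moment bound shows that this exception has conditional probability at most $C\eta^{-4}n^{-2}$. By (ii), and because $U^+(t_j,Z_{t_j}-\eta)\le U_\eta(t_j,Z_{t_j})$,
\[
E_{\tilde P}[U_\eta(t_{j+1},Z_{t_{j+1}})\mid\mathcal G_{t_j}]\le U_\eta(t_j,Z_{t_j})+cH/n+C\eta^{-4}n^{-2}.
\]
The same inequality holds when $Z_{t_j}<z^0(t_{j+1})$, using $U^-$ and $Z+\eta$. Discrete optional sampling then gives, for each stopping time $\tau$ with values in the grid,
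\[
E_{\tilde P}[X(\tau,Z_\tau)-c(\tau-t)]\le U_\eta(t,z)+C\eta+C\eta^{-4}n^{-1}.
\]

Rounding an arbitrary $\tau\le t+H$ up to the grid changes the left side by at most $Cn^{-1/2}$, since $X$ is Lipschitz. The two drifts differ by at most $C\eta$ on every path, so by (\ref{pinsker}) replacing $\tilde P$ with $P$ changes it by at most $C\eta$. Consequently
\[
v^H(t,z)\le\max\{U^+(t,z),U^-(t,z)\}+C(\eta+n^{-1/2}+\eta^{-4}n^{-1}).
\]
Let $n\to\infty$, then $\eta\to0$, and then $H\to\infty$. $\blacksquare$

\medskip

\noindent\textbf{Proof of (a).} Lemma \ref{lem-lower} gives $\max\{V_k^+,V_k^-\}\le v$. It also gives $\min\{V_k^+,V_k^-\}(t,z)\le v(t,y)$ for every $y$, so this minimum equals $k(t)$. By Lemma \ref{lem-standard}(c), the functions $V_h^\pm$ always satisfy hypothesis (ii) of Lemma \ref{lem-upper}. That lemma therefore applies to $V_k^\pm$ and completes the proof of (\ref{split}). In particular, $\Phi k=k$.

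Let $h$ be any fixed point. By (\ref{sandwich}), Lemma \ref{lem-upper} applies to $V_h^\pm$, so $v\le\max\{V_h^+,V_h^-\}$. Taking the infimum over $z$ gives $k\le h$.

\medskip

\noindent\textbf{Proof of (b).} The second inequality is in Lemma \ref{lem-standard}(c). For the first, it suffices to show that $N_s=v(s,Z_s)-cs$ is a $P^*$-supermartingale. By (\ref{split}), the open sets $O^\pm=\{V_k^\pm>k\}$ and the set $\{v=k\}$ partition the state space. Also $O^+=\{z>\xi(t)\}$.

On $O^+$, $N$ coincides with $V_k^+(s,Z_s)-cs$. Because $O^+$ is open, the two semimartingales have the same differential there. Applying (\ref{N}) to $V_k^+$, and arguing likewise on $O^-$, we obtain
\begin{align*}
1_{O^+}dN&=1_{O^+}[\zeta^+(dZ-\lo b\,ds)-dK^+],\\
1_{O^-}dN&=1_{O^-}[\zeta^-(dZ-\hi b\,ds)-dK^-].
\end{align*}

The supermartingale property under $\hat P$ gives $v(t,z)\ge k(s)-c(s-t)$ for $s\ge t$, so $k(s)-cs$ is nonincreasing. Hence $v(s,Z_s)-k(s)$ is a continuous semimartingale with quadratic variation $\int\sigma^2\zeta_s^2ds$. By the occupation times formula, $\zeta_s=0$ for almost every $s$ at which it vanishes. Thus $1_{\{v=k\}}dN=-1_{\{v=k\}}dK$.

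Adding the three identities shows that $N$ is a local supermartingale under $P^*$. It is bounded on bounded time intervals, and so it is a supermartingale.

\medskip

\noindent\textbf{Proof of (c).} Since $h_0\le k$, induction gives $h_n\le h_{n+1}\le k$. Let $h$ and $U^\pm$ be the increasing limits of $h_n$ and $V_{h_n}^\pm$. Hypotheses (i) and (ii) of Lemma \ref{lem-upper} pass to the limit, and (\ref{sandwich}) gives $\min\{U^+,U^-\}=h$. Therefore
\[
v\le\max\{U^+,U^-\}\le\max\{V_k^+,V_k^-\}=v.\qquad\blacksquare
\]

\subsection{Proofs of Theorem \ref{thm-binary} and Corollary \ref{cor}}

\noindent\textbf{The indices.} The first-order condition and $\tilde l'(r)=rl'(r)$ show that
\begin{equation}\label{I}
I_a(p)=\max_{0<q<1}[u_a(q)-\hat cD(q,p)],
\end{equation}
with unique maximizer $q_a(p)$. Moreover,
\begin{equation}\label{Iprime}
I_a'(p)=\hat c\,l'(p)(q_a(p)-p),\qquad 0\le I_a(p)-u_a(p)\le s_a(q_a(p)-p).
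\end{equation}
Thus $J_a'$ has the sign of $s_a$. The last bound tends to $0$ as $p$ tends to $0$ or $1$, uniformly in $a$. Writing $X(x)=\max_au_a(m_a(x))$, we conclude that $J(x)-X(x)\to0$ as $|x|\to\infty$.

\medskip

\noindent\textbf{The Bayesian problem.} We recall the classical solution by concavification (see Morris and Strack 2019). A Bayesian's posterior satisfies $dm=\frac{\theta_1-\theta_0}\sigma m(1-m)\,dW$. Hence $\hat cD(m_s,\pi)-cs$ is a local martingale for every $\pi\in(0,1)$. For a continuous stopping payoff $g$ on $[0,1]$, her value at belief $p$ is
\begin{equation}\label{bayes}
\min_{0<\pi<1}\{I_g(\pi)+\hat cD(p,\pi)\},\qquad\text{where }I_g(\pi)=\max_q[g(q)-\hat cD(q,\pi)].
\end{equation}
Indeed, $g\le I_g(\pi)+\hat cD(\cdot,\pi)$, so localization and Fatou's lemma show that each $\pi$ gives an upper bound. Conversely, $g-\hat c\psi$ tends to $-\infty$ at $0$ and $1$. A line supporting its concave envelope at $p$ therefore touches it at points $q'\le p\le q''$. Write the slope of that line as $-\hat c\,l(\pi)$. Then $g=I_g(\pi)+\hat cD(\cdot,\pi)$ at $q'$ and $q''$, and stopping on first reaching one of them attains the bound.

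For constant $h$, $V_h^+$ is given by (\ref{bayes}) with $p=\lo m(x)$ and $g=\max\{h,\sup_{A^+}u_a\}$. In that case $I_g=\max\{h,\sup_{A^+}I_a\}$. The same holds for $V_h^-$, with $\hi m$ and $A^-$. Since $I_g\ge h$, and $D(p,\pi)>0$ for $\pi\ne p$,
\begin{equation}\label{accept}
V_h^+(x)=V_h^-(x)=h\iff J(x)\le h.
\end{equation}

\medskip

\noindent\textbf{Proof of (a).} The data are unchanged by translations of $(t,z)$ that preserve $x$. Hence $v$ is a function of $x$ alone and $k$ is constant. By (\ref{accept}), every constant $h>\inf J$ is a fixed point of $\Phi$, so $k\le\inf J$.

If $v$ attains its infimum at some $x$, then (\ref{split}) and (\ref{accept}) give $J(x)\le k$. Otherwise $v(x_n)\to k$ along a sequence with $|x_n|\to\infty$. Then $X\le v$ and $J(x_n)-X(x_n)\to0$ give $\inf J\le k$.

\medskip

\noindent\textbf{Proof of (b).} If $s_a=0$, then $T_a$ is the identity and $J_a=u_a\le k\le\min\{v,J\}$. By (\ref{split}) and (\ref{accept}), $v(x)=u_a$ if and only if $J(x)=u_a$.

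Let $s_a>0$; the case $s_a<0$ is symmetric. Write $x=T_a(y)$ and $p=\lo m(x)$, and take $g=\max\{k,\sup_{A^+}u_{a'}\}$. For every $\pi$,
\[
u_a(p)\le I_a(\pi)+\hat cD(p,\pi)\le I_g(\pi)+\hat cD(p,\pi).
\]
The first inequality is an equality exactly at $\pi=\lo m(y)$. By (\ref{bayes}), $V_k^+(x)=u_a(p)$ if and only if
\begin{equation}\label{lead}
J_a(y)\ge\max\{k,\ \sup_{a'\in A^+}J_{a'}(y)\}.
\end{equation}
When (\ref{lead}) holds, $u_a(p)=J_a(y)+\hat cD(p,\lo m(y))>k$, so $v(x)=V_k^+(x)$ by (\ref{split}). Conversely, $v(x)=u_a(p)$ forces $V_k^+(x)=u_a(p)$, since $u_a(p)\le V_k^+(x)\le v(x)$. Thus it is optimal to stop and choose $a$ exactly when (\ref{lead}) holds.

By (a), $J_a(y)=J(y)$ implies (\ref{lead}). Suppose that (\ref{lead}) holds but $J_{a'}(y)>J_a(y)$ for some $a'$. Then $s_{a'}<0$. For $y'$ slightly above $y$, both $J_a(y')$ and $J_{a'}(y')$ exceed $k$. Since $J_a$ increases and $J_{a'}$ decreases, $\inf J\ge\min\{J_a(y'),J_{a'}(y')\}>k$, contrary to (a).

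\medskip

\noindent\textbf{Proof of (c).} Let $s_a>s_{a'}$. If both slopes are nonnegative or both are negative, (\ref{Iprime}) shows that $J_a-J_{a'}$ is strictly increasing. In the remaining case this holds because $J_a$ is nondecreasing and $J_{a'}$ is strictly decreasing. In all cases $T_a>T_{a'}$. Indices of actions with equal slopes differ by a constant.

Thus $a^1,\dots,a^n$ attain $J$ on consecutive closed intervals, possibly degenerate, that meet at the points $y_j$. Each $T_a$ is an increasing bijection of $\mathbb R$, so (b) gives the result. $\blacksquare$

\medskip

\noindent\textbf{Proof of Corollary \ref{cor}.} By (\ref{Iprime}), $I_0$ decreases strictly from $u_{00}$ to $u_{01}$, and $I_1$ increases strictly from $u_{10}$ to $u_{11}$. So $J_0$ and $J_1$ cross at a unique point $y^*$, and $(\lo p,\hi p)=(\lo m(y^*),\hi m(y^*))$. If $u_2<u^*$, then $J=J_0$ to the left of $y^*$ and $J=J_1$ to its right. If $u_2\ge u^*$, then $u_2$ lies in the range of both $I_0$ and $I_1$. In that case $J=J_0$ where $\hi m\le p_0$, $J=J_1$ where $\lo m\ge p_1$, and $J=u_2$ on the closed interval in between. Apply Theorem \ref{thm-binary}(b). $\blacksquare$

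\subsection{Proofs for the two applications}

\noindent\textbf{Proof of Theorem \ref{thm-ellsberg}.} Put $\lambda=\log\frac{1+\epsilon}{1-\epsilon}$ and $\nu_t(dy)\propto e^{-y^2t/(2\sigma^2)}\nu(dy)$. Under the prior with parameter $m$, the posterior mean is
\begin{equation}\label{mean}
\frac{\int y\,[me^{yz/\sigma^2}-(1-m)e^{-yz/\sigma^2}]\,\nu_t(dy)}{\int[me^{yz/\sigma^2}+(1-m)e^{-yz/\sigma^2}]\,\nu_t(dy)}.
\end{equation}
This is an average of a positive and a negative conditional mean, and the weight on the first increases with $m$. The pessimist is therefore the Bayesian with $m=\frac{1-\epsilon}2$. Also $\hi b(t,z)=-\lo b(t,-z)$, so $v$ is even in $z$.

Since $y\le\frac12$, we have $\lo b<0<\hi b$ on the strip $|z|<\sigma^2\lambda$. There the risky urn is the unique best bet and $X=\frac12$. Since $k\ge\frac12$, Theorem \ref{thm-general} and symmetry give
\begin{equation}\label{floor}
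v(t,z)\ge V^+_{1/2}(t,0)\quad\text{for all }(t,z).
\end{equation}

(i) Here $\alpha>0$. At $(t,0)$ the pessimist believes that the size has law $\nu_t$ and that the sign is positive with probability $\frac{1-\epsilon}2$. Let her sample until $Z$ leaves $(-\eta,\bar z)$, where $\bar z=\sigma^2\lambda/\alpha$. She bets on red at $\bar z$ and on the risky urn at $-\eta$. Given $\theta$, the probability of reaching $\bar z$ first is
\[
\chi=\frac{1-e^{-2\theta\eta/\sigma^2}}{1-e^{-2\theta(\bar z+\eta)/\sigma^2}},
\]
and the expected duration is $((\bar z+\eta)\chi-\eta)/\theta$.

Put $\omega=y\bar z/\sigma^2$ and $\Lambda(\omega)=\coth\omega-1/\omega$. For $\theta=\pm y$, divide the probability and the duration by $\eta$ and let $\eta\to0$. Uniformly in $y\in[\alpha,\frac12]$, the limits are $y(\coth\omega\pm1)/\sigma^2$ and $\bar z(1\pm\Lambda(\omega))/\sigma^2$. Her gain over $\frac12$ is therefore $\eta\sigma^{-2}\int f\,d\nu_t+o(\eta)$, where
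\[
f(y)=y^2(1-\epsilon\coth\omega)-c\bar z\,(1-\epsilon\Lambda(\omega)).
\]

At $y=\alpha$ we have $\omega=\lambda$ and $\epsilon\coth\lambda=\frac{1+\epsilon^2}2$. Since $l(\frac{1+\epsilon}2)=2\lambda+\frac{4\epsilon}{1-\epsilon^2}$,
\[
f(\alpha)=\frac{1-\epsilon^2}{4\alpha}\Big[2\alpha^3-c\sigma^2\,l\big(\tfrac{1+\epsilon}2\big)\Big]\ge0.
\]
For $\omega\ge\lambda$, the function $1-\epsilon\coth\omega$ is positive and increasing, and $\Lambda$ is increasing. So $f$ is strictly increasing on $[\alpha,\frac12]$. Because $\nu$ is not a point mass, $\int f\,d\nu_t>0$. Hence $V^+_{1/2}(t,0)>\frac12$ for every $t$, and $v>\frac12$ everywhere by (\ref{floor}). As $X(0,0)=\frac12$, this proves (i).

(ii) Let $v_\alpha(z)$ be the value when $\nu$ is the point mass at $\alpha$. We claim that $v_\alpha=\frac12$ near $0$. This is immediate if $\alpha=0$.

If $\alpha>0$, define $\hat r$ by $l(\hat r)=2\alpha^3/(c\sigma^2)=\alpha/\hat c$. For the bet $a$ on red, $s_a=2\alpha$, so $q_a(1-\hat r)=\hat r$. Since $D(\hat r,1-\hat r)=(2\hat r-1)l(\hat r)$, equation (\ref{I}) gives $I_a(1-\hat r)=\frac12$. By hypothesis $\frac{1-\epsilon}2<1-\hat r$, and hence $J_a(0)<\frac12$. The same holds for blue. Theorem \ref{thm-binary}(b) now gives the claim.

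Choose $\eta>0$ such that $2\eta<\sigma^2\lambda$ and $v_\alpha=\frac12$ on $[-2\eta,2\eta]$. Put $\gamma=c/(\sigma^2+\eta)$. As $t\to\infty$, $\nu_t$ converges weakly to the point mass at $\alpha$. By (\ref{mean}), the data translated by $t$ converge locally uniformly to those of $v_\alpha$. Lemma \ref{lem-standard}(b) provides $T$ such that
\[
v(t,z)\le\tfrac12+\gamma\eta^2\quad\text{for }t\ge T,\ |z|\le2\eta.
\]

Start at $(T,z_0)$ with $|z_0|\le\eta$, and put $\phi(z)=\frac12+\gamma(z-z_0)^2$. Let $\rho$ be the first time at which $v=X$ or $|Z-z_0|=\eta$. In both cases $v(\rho,Z_\rho)\le\phi(Z_\rho)$. Drifts are bounded by $\frac12$, so under any $P$ the process $\phi(Z_s)-cs$ is a supermartingale up to $\rho$. Lemma \ref{lem-standard}(c) gives
\[
v(T,z_0)\le E_P[v(\rho,Z_\rho)-c(\rho-T)]\le E_P[\phi(Z_\rho)-c(\rho-T)]\le\tfrac12.
\]
Thus, on the event $\{\sup_{t\le T}|Z_t|\le\eta\}$, DM stops by time $T$ at a point where the risky urn is the unique best bet. This event has positive probability for every true bias.

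(iii) Sampling for one unit of time shows that
\[
V^+_{1/2}(0,0)\ge\tfrac12+E^+_{0,0}\max\{\lo b(1,Z_1),0\}-c.
\]
The expectation does not depend on $c$. It is positive because $\lo b(1,z)>0$ for large $z$. Now apply (\ref{floor}). $\blacksquare$

\medskip

\noindent\textbf{Proof of Proposition \ref{prop-zero}.} (i) Fix $0<\kappa<\frac14$ and take the priors
\[
\tfrac13\delta_0+\tfrac16(\delta_\kappa+\delta_{-\kappa})+\tfrac13\big(m\delta_{2\kappa}+(1-m)\delta_{-2\kappa}\big),\qquad \tfrac{1-\epsilon}2\le m\le\tfrac{1+\epsilon}2.
\]
Then $\lo b(0,0)<0<\hi b(0,0)$. Raising $m$ moves weight from the lowest point of the support to the highest. So the pessimist is again the Bayesian with $m=\frac{1-\epsilon}2$, and (\ref{floor}) holds.

Put $y=e^{-\kappa^2t/(2\sigma^2)}\le1$. At $(t,0)$, her posterior weights on the sizes $0,\kappa,2\kappa$ are proportional to $1,y,y^4$. Let her sample for time $y^2$, and then bet on red if the signal has risen and on the risky urn otherwise. Let $F$ be the standard normal distribution function. Her gain over $\frac12$ is
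\[
\tfrac12E\theta+E\big[|\theta|\big(F(|\theta|y/\sigma)-\tfrac12\big)\big]-cy^2
\ \ge\ y^2\Big[\tfrac\kappa3\big(F(\kappa/\sigma)-\tfrac12\big)-\kappa\epsilon-c\Big].
\]
Here we used $E\theta\ge-2\kappa\epsilon y^4$, the bound $y/3$ on the weight of size $\kappa$, and concavity of $F$ on $[0,\infty)$. For small $\epsilon$ and $c$ the bracket is positive, and then $v>\frac12$ everywhere.

(ii) Take $\nu=\frac12\delta_\alpha+\frac12\delta_{1/4}$ in Theorem \ref{thm-ellsberg}. Choose $c$ so that $v(0,0)>\frac12$ when $\alpha=0$. By Lemma \ref{lem-standard}(b), this remains true for small $\alpha>0$. For small $\alpha$, part (ii) of the theorem also applies. $\blacksquare$

\medskip

\noindent\textbf{Proof of Theorem \ref{thm-test}.} Here $u_0(p)=-L_0p$ and $u_1(p)=-L_1(1-p)$.

(i) System (\ref{test}) says that $r^R=q_1(\lo p)$, $r^l=q_0(\hi p)$, $\logit\hi p-\logit\lo p=\Delta$ and $I_1(\lo p)=I_0(\hi p)$. Apply Corollary \ref{cor}(i) with a dominated third action.

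(ii) Since $I_1$ is strictly increasing and $I_0$ is strictly decreasing, the equation $I_1(\lo p)=I_0(\hi p)$ makes $\lo p$ and $\hi p$ move in opposite directions. An increase in $\Delta$ therefore strictly lowers $\lo p$ and strictly raises $\hi p$. Both $q_0$ and $q_1$ are strictly increasing.

(iii) The first assertion follows from (i) and (ii). For the second we use the identity
\begin{equation}\label{identity}
u_a(r)+\hat cD(r,q_a(p))=I_a(p)+\hat cD(r,p).
\end{equation}
It holds because the two sides have the same derivative in $r$ and agree at $r=q_a(p)$.

Put $\phi(r)=\hat cD(r,r_B^R)$, which is positive and decreasing for $r<r_B^R$. Apply (\ref{identity}) to both actions, with $r=r_B^l$ and with $p$ the common value of $\lo p$ and $\hi p$ at $\Delta=0$. This gives $\phi(r_B^l)=u_0(r_B^l)-u_1(r_B^l)$.

Suppose that $\hi m_t\in(r_B^l,r_B^R)$, and let $\rho$ be the time at which $\hi m$ leaves this interval. It is admissible because drifts are bounded. The process $u_1(\lo m_s)$ is increasing in $Z_s$ and is a martingale under the lowest drift. Up to $\rho$, the process $\phi(\hi m_s)-cs$ is decreasing in $Z_s$ and is a martingale under the highest drift. By It\^o's formula, both are submartingales up to $\rho$ under every $P$.

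At $\rho$, the sum $u_1(\lo m)+\phi(\hi m)$ equals either $u_1(\lo m)$ or $u_0(\hi m)+u_1(\lo m)-u_1(\hi m)$. In both cases it is at most $X$. Hence
\[
v(x_t)\ge u_1(\lo m_t)+\phi(\hi m_t)>u_1(\lo m_t).
\]
Symmetrically, $\lo m_t\in(r_B^l,r_B^R)$ implies $v(x_t)>u_0(\hi m_t)$. If all compatible Bayesians continue, both inequalities hold, and so $v>X$.

(iv) If $L_0=L_1$, symmetry gives $(\lo p,\hi p)=(\lo\pi,\hi\pi)$ and $\lo\pi+\hi\pi=r^l+r^R=1$, so (\ref{EJ}) holds.

Conversely, suppose that $(r^l,r^R)$ solves (\ref{EJ}). Combine its first equation with (\ref{test}). Combine its second with (\ref{identity}), $u_1(\lo\pi)=u_0(\hi\pi)$ and $I_1(\lo p)=I_0(\hi p)$. The results are
\begin{equation}\label{both}
l(\lo p)-l(\lo\pi)=l(\hi p)-l(\hi\pi),\qquad D(\lo\pi,\lo p)=D(\hi\pi,\hi p).
\end{equation}
Write the logits of $\lo\pi,\hi\pi,\lo p,\hi p$ as $y$, $y+\Delta$, $y+d$, $y+\Delta+d$. Since $l(r)=2\logit r+2\sinh(\logit r)$, the first equation in (\ref{both}) becomes
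\[
\sinh(d/2)\,\big[\cosh(y+d/2)-\cosh(y+\Delta+d/2)\big]=0.
\]
Thus $d=0$ or $2y+\Delta+d=0$.

Suppose $d\ne0$. Then $\lo p=1-\hi\pi$ and $\hi p=1-\lo\pi$, so the second equation in (\ref{both}) reads
\[
0=D(\lo\pi,\lo p)-D(\lo p,\lo\pi)=\int_{\lo p}^{\lo\pi}(\lo p+\lo\pi-2r)\,l'(r)\,dr.
\]
The interval of integration is nondegenerate, and its midpoint $r_0=\frac12(1-\hi\pi+\lo\pi)$ is less than $\frac12$. Since $l'$ is strictly increasing in the distance from $\frac12$, we have $l'(r_0-s)>l'(r_0+s)$ for $s>0$. Pairing the points $r_0\pm s$ shows that the integral is not zero, a contradiction.

Hence $d=0$, and so $I_1(\lo\pi)-u_1(\lo\pi)=I_0(\hi\pi)-u_0(\hi\pi)$. Put $\gamma=L_1(1-\lo\pi)=L_0\hi\pi$. By (\ref{I}) and the symmetry of $D$, this equality says that $\Psi(1-\lo\pi)=\Psi(\hi\pi)$, where
\[
\Psi(p)=\max_{0<\beta<1}[\gamma(1-\beta)-\hat cD(\beta p,p)],\qquad
D(\beta p,p)=\int_\beta^1\frac{s-\beta}{s^2(1-sp)^2}\,ds.
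\]
The integral is strictly increasing in $p$ and the maximum is attained, so $\Psi$ is strictly decreasing. Therefore $1-\lo\pi=\hi\pi$, which gives $L_0=L_1$.

Finally, let $L_0\ne L_1$. Let $\mathcal C$ and $\tilde{\mathcal C}$ be the open intervals of values of $x$ on which the optimal test and the test based on (\ref{EJ}) continue. We have shown that they differ. Starting from a different $x$ amounts to shifting both prior logits, which leaves $\Delta$ and all the cutoffs unchanged.

If some $x$ lies in $\mathcal C\setminus\tilde{\mathcal C}$, then the second test started there yields $X(x)<v(x)$. Otherwise $\tilde{\mathcal C}$ contains an open interval disjoint from the closure of $\mathcal C$. Start at a point $x$ of that interval, and let $\rho$ be the exit time from it. Until $\rho$, $v$ equals $u_1(\lo m)$ or $u_0(\hi m)$, and $P^*$ uses the corresponding Bayesian's drift. So $v$ is a $P^*$-martingale up to $\rho$. Since $v-cs$ is a $P^*$-supermartingale throughout, the second test yields at most $v(x)-cE_{P^*}\rho<v(x)$. $\blacksquare$

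\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Auster, S., Y.-K. Che and K. Mierendorff (2024). Prolonged learning and hasty stopping: the Wald problem with ambiguity. \emph{American Economic Review} 114.

Chen, Z. and L. G. Epstein (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70.

Chen, Z., S. Liu, Z. Qian and X. Xu (2020). Explicit solutions for a class of nonlinear backward stochastic differential equations and their nodal sets. arXiv:2006.00222.

Cheng, X. and F. Riedel (2013). Optimal stopping under ambiguity in continuous time. \emph{Mathematics and Financial Economics} 7.

Christensen, S. (2013). Optimal decision under ambiguity for diffusion processes. \emph{Mathematical Methods of Operations Research} 77; arXiv:1110.3897.

Christensen, S. and L. H. R. Alvarez E. (2019). A solvable two-dimensional optimal stopping problem in the presence of ambiguity. arXiv:1905.05429.

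Ekstr\"om, E. and J. Vaicenavicius (2015). Bayesian sequential testing of the drift of a Brownian motion. \emph{ESAIM: Probability and Statistics} 19.

El Karoui, N., C. Kapoudjian, E. Pardoux, S. Peng and M. C. Quenez (1997). Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Annals of Probability} 25.

Epstein, L. G. and S. Ji (2022). Optimal learning under robustness and time-consistency. \emph{Operations Research} 70; doi:10.1287/opre.2019.1899.

Epstein, L. G. and M. Schneider (2003). Recursive multiple-priors. \emph{Journal of Economic Theory} 113.

Fudenberg, D., P. Strack and T. Strzalecki (2018). Speed, accuracy, and the optimal timing of choices. \emph{American Economic Review} 108.

Gilboa, I. and D. Schmeidler (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18.

Morris, S. and P. Strack (2019). The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.

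Peskir, G. and A. Shiryaev (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.

Riedel, F. (2009). Optimal stopping with multiple priors. \emph{Econometrica} 77.

Weitzman, M. L. (1979). Optimal search for the best alternative. \emph{Econometrica} 47.

\endgroup
\end{document}
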